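# Sharp Bounds on the Number of 3D CSC Dubins Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CSC path consists of a circular arc, a straight segment, and a second circular arc. We count these paths between two given positions and headings in 3D, when both arcs have the same prescribed radius and each is shorter than a full turn. Unless the start and goal lie on one line and point along it, there are at least two paths and at most seven. Every count from two to seven occurs on an open set of goals. Baez, Navkar, and Becker observed this range by sampling, while their analytic solution allows twelve paths and does not guarantee one. We also solve all singular configurations, and we prove that the general problem cannot be solved by radicals.

## I. Introduction and Related Work

Dubins showed in 1957 that a shortest planar path of bounded curvature has the form CSC or CCC, where C is an arc of minimum radius and S is a segment [1]. In 3D, Sussmann added helicoidal arcs to the list [2]. CSC paths remain the simplest connections between two poses, but in 3D even their number is hard to determine.

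Hota and Ghose computed up to four CSC paths numerically [3]. Baez, Navkar, and Becker modeled the path as an RRPRR arm and reduced nonsingular configurations to a polynomial of degree twelve [4]. Among a million random goals they always found between two and seven paths, and they deferred some singular cases. Xu, Baryshnikov, and Sung gave a numerical search over two tangent lengths and left a rigorous study of the solution space for future work [5]. We use their two variables, up to sign.

In the drilling literature, Sawaryn had already reduced the arc-line-arc problem to an equation of degree ten [6]. We cite that result from memory and do not rely on it, but we claim no novelty for the degree.

Degree alone bounds the generic count by ten. This paper proves that the true range is two to seven, singular goals included, apart from one explicit family. The upper bound comes from a form of the characteristic polynomial whose odd part can be controlled. The lower bound comes from treating paths as critical points on a sphere.

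### A. Problem statement

Scale the turning radius to $1$. A path starts at the origin with unit heading $\mathbf a$ and ends at $\mathbf x$ with unit heading $\mathbf b$. A *CSC path* is a $C^1$ curve made of a unit arc of angle $\psi_1\in[0,2\pi)$, a segment of length $d\ge0$, and a unit arc of angle $\psi_2\in[0,2\pi)$. Let $N$ be the number of such paths, counted as curves parametrized by arc length.

The goal is *coaxial* if $\mathbf x$ and $\mathbf b$ are multiples of $\mathbf a$. It is *coplanar* if $\det(\mathbf a,\mathbf b,\mathbf x)=0$, and *spatial* otherwise.

**Theorem 1.**

1. *If $\mathbf b=\mathbf a$ and $\mathbf x$ is a positive multiple of $\mathbf a$, then $N=1$.*
2. *Every other coaxial goal has infinitely many CSC paths.*
3. *Every non-coaxial goal satisfies $2\le N\le7$. For such a goal, $N\le6$ if it is coplanar, and $N\le4$ if $\mathbf x\cdot(\mathbf a+\mathbf b)>0$.*
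4. *Each of the values $N=2,3,4,5,6,7$ is taken on a nonempty open set of goals.*

Sections II and III solve spatial goals. Section IV proves the theorem for coplanar goals, and Section V completes the proof. Section VI treats solvability by radicals.

## II. Model

A unit arc of angle $\psi$ with initial heading $\mathbf e$ and initial inward normal $\mathbf n$ ends with heading $\mathbf u=\cos\psi\,\mathbf e+\sin\psi\,\mathbf n$. Its chord is $\sin\psi\,\mathbf e+(1-\cos\psi)\mathbf n$. There are two cases.

- If $\psi\ne\pi$, the chord is $s(\mathbf e+\mathbf u)$ with $s=\tan(\psi/2)$, and $(1+s^2)(1+\mathbf e\cdot\mathbf u)=2$. Conversely, any unit $\mathbf u$ and real $s$ satisfying this equation determine exactly one arc.
- If $\psi=\pi$, then $\mathbf u=-\mathbf e$. The arc is determined by its chord, which is an arbitrary vector of length $2$ orthogonal to $\mathbf e$.

It is convenient to allow $d<0$, and we then speak of a *signed path*. A signed path without half circles is given by real numbers $s,t,d$ and a unit heading $\mathbf u$ for the segment, subject to

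$$L\mathbf u=\mathbf x-s\mathbf a-t\mathbf b,\qquad L=s+t+d, \tag{1}$$

$$(1+s^2)(1+\mathbf a\cdot\mathbf u)=2,\qquad (1+t^2)(1+\mathbf b\cdot\mathbf u)=2. \tag{2}$$

A CSC path to a spatial goal has two nontrivial arcs in different planes. Its decomposition into arcs and segment is therefore unique, so for spatial goals we may count decompositions instead of curves.

## III. Solution

In this section the goal is spatial.

### A. Initial setup

Choose orthonormal coordinates in which

$$\mathbf a=(c,h,0),\qquad \mathbf b=(c,-h,0),\qquad \mathbf x=(X,Y,Z),$$

where $c,h>0$, $c^2+h^2=1$, and $Z\neq0$. Put $\delta=4c^2h^2Z^2$ and define the following polynomials in $d$:

$$
\begin{aligned}
&p=d+cX+hY, && q=d+cX-hY,\\
&w=|\mathbf x|^2-d^2, && W=cd+X,\\
&M=W^2+h^2Z^2, && V=h^2d^2+Y^2+c^2Z^2,\\
&B=(w-4h^2)^2+16h^2Y^2,\quad && A=B^2-16BV+256h^2Y^2d^2 .
\end{aligned}
$$

The *characteristic polynomial* is

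$$P(d)=M(d)A(d)+16\,\delta\,B(d). \tag{3}$$

It has degree ten and leading coefficient $c^2$. The polynomials $A$ and $B$ are even in $d$, and $M>0$ for real $d$. Direct expansion gives

$$
\begin{gathered}
M=pq+h^2w,\\
p-cW=h(hd+Y),\qquad q-cW=h(hd-Y),\\
W-cp=h(hX-cY),\qquad W-cq=h(hX+cY).
\end{gathered} \tag{4}
$$

### B. Eliminating $\mathbf u$ and $t$

Write $\kappa=4h^2$ and consider two quadratics in a new variable $S$:

$$
\begin{aligned}
f(S)&=(M-\kappa)S^2-2(qM-\kappa cW)S+M(q^2-\kappa c^2),\\
g(S)&=(p^2-\kappa c^2)S^2-2(pM-\kappa cW)S+M(M-\kappa).
\end{aligned}
$$

We call $S=\infty$ a common root if both coefficients of $S^2$ vanish.

**Lemma 2.** *For each real $d$, the signed paths with segment length $d$ correspond bijectively to the common roots of $f$ and $g$ in $\mathbb R\cup\{\infty\}$. There are at most two.*

*Proof.* For real $s,t$, set

$$S=q+2h^2s,\qquad T=p+2h^2t,\qquad \mathbf m=\mathbf x-s\mathbf a-t\mathbf b.$$

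From $\mathbf a\cdot\mathbf b=1-2h^2$ and (4),

$$
\begin{gathered}
T=L+\mathbf a\cdot\mathbf m,\qquad S=L+\mathbf b\cdot\mathbf m,\\
ST-M=h^2(L^2-|\mathbf m|^2),\qquad 2h^2L=S+T-2cW .
\end{gathered} \tag{5}
$$

When $ST=M$, the last identity gives

$$
\begin{aligned}
4h^4S\,[(1+s^2)T-2L]&=M(S-q)^2-\kappa(S^2-2cWS+c^2M)=f(S),\\
4h^4S\,[(1+t^2)S-2L]&=(M-pS)^2-\kappa(c^2S^2-2cWS+M)=g(S).
\end{aligned} \tag{6}
$$

A solution of (1) and (2) has $ST=M>0$ and makes both brackets vanish. So $S$ is a finite nonzero common root.

Conversely, such a root determines $T=M/S$, and hence $s$ and $t$. By (5), $|L|=|\mathbf m|\ge|Z|>0$. Then $\mathbf u=\mathbf m/L$ is a unit vector satisfying (1), and (5) and (6) give (2).

Next consider paths whose first arc is a half circle. They have $\mathbf u=-\mathbf a$ and $t^2=c^2/h^2$, and their first chord is

$$\mathbf x+d\mathbf a-t(\mathbf b-\mathbf a)=(W,\;Y+hd+2ht,\;Z).$$

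This vector is orthogonal to $\mathbf a$ exactly when $p+2h^2t=0$. Its second coordinate is then $-cW/h$, so its squared length is $M/h^2$. Such a path therefore exists exactly when $p^2=\kappa c^2$ and $M=\kappa$, and it is unique. These conditions say that $\infty$ is a common root.

In the same way, a path whose second arc is a half circle exists, uniquely, exactly when $q^2=\kappa c^2$ and $M=\kappa$. These conditions say that $0$ is a common root. The two arcs cannot both be half circles, since $\mathbf a\ne\mathbf b$.

Finally, $f\equiv0$ would give $M=\kappa$, $q=cW$, and $q^2=\kappa c^2$. Then $W^2=M$, contrary to $Z\ne0$. So there are at most two common roots. ∎

### C. Eliminating $S$

**Lemma 3.** *The resultant of $f$ and $g$, taken as binary quadratics, is $h^8MP$.*

*Proof.* Write $f=f_2S^2-2f_1S+f_0$, and similarly for $g$. The resultant is

$$J^2-4(f_1^2-f_0f_2)(g_1^2-g_0g_2),\qquad J=f_2g_0+f_0g_2-2f_1g_1 .$$

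Let $V_\pm=V\pm2hYd$. By (4),

$$f_1^2-f_0f_2=\kappa M\big[(q-cW)^2+c^2h^2Z^2\big]-\kappa^2c^2h^2Z^2=4h^4(MV_--\delta).$$

Likewise $g_1^2-g_0g_2=4h^4(MV_+-\delta)$. Using (4) again,

$$
\begin{aligned}
J&=M\Big[(M-pq)^2-\kappa\big((W-cp)^2+(W-cq)^2+2h^2Z^2\big)+\kappa^2h^4\Big]+2\kappa^2c^2h^2Z^2\\
&=h^4\Big[M\big(w^2-8(h^2X^2+c^2Y^2+Z^2)+16h^4\big)+8\delta\Big]\\
&=h^4\big[M(B-8V)+8\delta\big].
\end{aligned}
$$

The terms in $\delta^2$ cancel, and the resultant equals

$$h^8M\Big[M\big((B-8V)^2-64V_+V_-\big)+16\delta B\Big].$$

Since $V_+V_-=V^2-4h^2Y^2d^2$, the bracket is $P$. ∎

### D. Solving for the path

**Proposition 4.** *The number of signed paths with segment length $d$ is at most the multiplicity of $d$ as a root of $P$. A simple real root gives exactly one signed path.*

*Proof.* Each common root $S$ gives a kernel vector $(S^3,S^2,S,1)$ of the Sylvester matrix, read as $(1,0,0,0)$ when $S=\infty$. Two distinct common roots give independent vectors. The determinant of a polynomial matrix vanishes to order at least its corank. Since $M(d)>0$, Lemmas 2 and 3 give the first claim.

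At a simple real root there is thus exactly one common root in $\mathbb C\cup\{\infty\}$. It is fixed by complex conjugation, so Lemma 2 gives one path. ∎

To list all CSC paths, find the roots $d\ge0$ of (3), find the common roots of $f$ and $g$ in $\mathbb R\cup\{\infty\}$ for each, and substitute as in Lemma 2. This works for every spatial goal, including those with multiple roots or half circles.

## IV. Special Cases

### A. Configurations with one solution

Let $\mathbf b=\mathbf a$ and $\mathbf x=\lambda\mathbf a$ with $\lambda>0$. If $\mathbf u=\mathbf a$, both arcs are trivial and the path is the segment. If $\mathbf u=-\mathbf a$, both arcs are half circles and $d=-\lambda$. For any other $\mathbf u$, (1) forces $L=0$ and $s+t=\lambda$, so again $d=-\lambda$. Hence $N=1$.

### B. Coplanar configurations

Let the goal be coplanar but not coaxial, and let $\Pi$ be the plane spanned by $\mathbf a,\mathbf b,\mathbf x$.

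*Paths in $\Pi$.* These come from the classical tangent construction. Choose turning signs $k_1,k_2=\pm1$, and let $\mathbf o_1,\mathbf o_2$ be the centers of the corresponding circles. With $\mathbf u^\perp$ the left normal of $\mathbf u$, the closure condition is

$$\mathbf o_2-\mathbf o_1=d\,\mathbf u+(k_2-k_1)\mathbf u^\perp .$$

If $\mathbf o_1\ne\mathbf o_2$, this has at most one solution with $d\ge0$. If $\mathbf o_1=\mathbf o_2$, any solution has $k_1=k_2$ and $d=0$. The path then stays on one circle and has total angle below $4\pi$, which allows two curves. The shorter of them is also the unique path for both choices with $k_1\ne k_2$. So there are always at most four paths in $\Pi$.

Each choice with $k_1=k_2$ has a solution. One of these paths turns only left and the other only right. They could coincide only if they were straight, which would make the goal coaxial. So there are at least two paths in $\Pi$.

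*Paths leaving $\Pi$.* We distinguish cases by the number of half circles.

- With none, we must have $\mathbf u\notin\Pi$, so (1) gives $L=0$ and $\mathbf x=s\mathbf a+t\mathbf b$. The goal is not coaxial, so $\mathbf a$ and $\mathbf b$ are independent. This determines $s$, $t$, and $d=-s-t$. Then (2) leaves at most two choices of $\mathbf u$.
- With exactly one, $\mathbf u$ is $-\mathbf a$ or $-\mathbf b$. The segment and the other arc are parallel to $\Pi$, and hence so is the chord of the half circle. The path does not leave $\Pi$.
- With two, $\mathbf b=\mathbf a$ and $d=-\mathbf a\cdot\mathbf x$. The chords are two vectors of length $2$ in the plane $\mathbf a^\perp$ with a prescribed nonzero sum. There are at most two choices.

The first and third cases exclude each other, so $2\le N\le6$. Both cases give $\mathbf x\cdot(\mathbf a+\mathbf b)=-d(1+\mathbf a\cdot\mathbf b)\le0$. Hence $N\le4$ when $\mathbf x\cdot(\mathbf a+\mathbf b)>0$.

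Paths leaving $\Pi$ do occur, and the planar reduction in [4, Sec. IV-C] omits them. For orthogonal $\mathbf a,\mathbf b$ and $\mathbf x=-\mathbf a-\mathbf b$, take $s=t=-1$, $d=2$, and $\mathbf u=\pm\,\mathbf a\times\mathbf b$.

### C. Configurations with infinitely many solutions

Consider a coaxial goal not covered by Section IV-A. If $\mathbf x=0$ and $\mathbf b=\mathbf a$, a full circle made of two half circles is a path. Otherwise no straight path exists, and we take a left-turning path in any plane through the axis. In both cases the path leaves the axis, so rotating it about the axis gives infinitely many paths.

## V. Results

It remains to prove part 3 of Theorem 1 for spatial goals, and part 4. Note that $\mathbf x\cdot(\mathbf a+\mathbf b)=2cX$.

### A. At most seven paths

We count complex roots in a half-plane, as in classical Routh–Hurwitz theory. Roots are counted with multiplicity.

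**Lemma 5.** *Let $n\ge 2$ be even and $\epsilon=\pm1$. Let $R$ be a real polynomial of degree $2n$ with positive leading coefficient and odd part $d\,Q(d^2)$. Suppose $\epsilon Q(y)>0$ for all $y\le0$. Then $R$ has at most $n+1$ roots in $\operatorname{Re}d\ge0$, and at most $n$ if $\epsilon=-1$.*

*Proof.* For real $\omega$ we have $\operatorname{Im}R(i\omega)=\omega Q(-\omega^2)$, and also $R'(0)=Q(0)$. So a polynomial satisfying the hypotheses has no root on the imaginary axis, except possibly a simple root at $0$.

Let $R_0=R-R(0)$. Every polynomial on the segment from $R_0$ to $d^{2n}+\epsilon d$ satisfies the hypotheses and vanishes at $0$. No other root can meet the imaginary axis along this segment. So the number $m$ of roots of $R_0$ in $\operatorname{Re}d>0$ is the same as for $d^{2n-1}+\epsilon$. This number is $n$ for $\epsilon=1$ and $n-1$ for $\epsilon=-1$.

If $R(0)=0$, the closed half-plane contains $m+1$ roots. Otherwise $R_0+\lambda R(0)$ has no root on the imaginary axis for $0<\lambda\le1$. Its number of roots in the right half-plane is then constant in $\lambda$, and is at most $m+1$ for small $\lambda$. ∎

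**Proposition 6.** *A spatial goal has $N\le7$, and $N\le4$ if $X>0$. If $XY\ne0$, the same bounds hold for the number of roots of $P$ in $\operatorname{Re}d\ge0$.*

*Proof.* Suppose first that $XY\ne0$. Consider the polynomial of degree twelve

$$R(d)=M(-d)P(d)=M(d)M(-d)A(d)+16\,\delta\,B(d)M(-d).$$

The first summand is even, and the odd part of $M(-d)$ is $-2cXd$. So the odd part of $R$ is $d\,Q(d^2)$, where

$$Q(y)=-32\,c\,\delta X\Big[(|\mathbf x|^2-4h^2-y)^2+16h^2Y^2\Big]. \tag{7}$$

This has the sign of $-X$ for every real $y$. By Lemma 5, $R$ has at most seven roots in $\operatorname{Re}d\ge0$, and at most six if $X>0$. When $X>0$, two of them are the roots $(X\pm ihZ)/c$ of $M(-d)$, which leaves at most four for $P$. Proposition 4 transfers these bounds to $N$.

Suppose next that $Y=0$ and $X\ne0$. Then $P=BP_6$, where $P_6=M(B-16V)+16\delta$. The polynomial $M(-d)P_6(d)$ has degree eight and odd part $-32c\delta Xd$. The same argument shows that $P_6$ has at most five nonnegative roots, and at most two if $X>0$. The factor $B=(w-4h^2)^2$ vanishes for at most one $d\ge0$, and by Lemma 2 that value carries at most two paths. The totals are again at most seven and four.

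Finally, if $X=0$, then $P$ is even. When $P(0)\ne0$ it has at most five positive roots. When $P(0)=0$ it has at most four, and $d=0$ carries at most two paths. So $N\le6$. ∎

### B. At least two paths

**Proposition 7.** *A spatial goal has $N\ge2$.*

*Proof.* For $\mathbf e\in\{\mathbf a,\mathbf b\}$ and $\mathbf u$ on the unit sphere, let $\theta_{\mathbf e}\in[0,\pi]$ be the angle between $\mathbf e$ and $\mathbf u$. Put $\Phi_{\mathbf e}=\theta_{\mathbf e}-\sin\theta_{\mathbf e}$. For signs $\epsilon_1,\epsilon_2$ define

$$F_{\epsilon_1\epsilon_2}(\mathbf u)=\mathbf x\cdot\mathbf u+\epsilon_1\Phi_{\mathbf a}+\epsilon_2\Phi_{\mathbf b}.$$

These functions are continuous, and they are $C^1$ away from $-\mathbf a$ and $-\mathbf b$. By a critical point we mean one other than these two points.

*Critical points are signed paths.* The gradient of $\Phi_{\mathbf e}$ is the tangential part of $-\tan(\theta_{\mathbf e}/2)\,\mathbf e$. Set

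$$s=\epsilon_1\tan\frac{\theta_{\mathbf a}}2,\qquad t=\epsilon_2\tan\frac{\theta_{\mathbf b}}2,\qquad d=\mathbf x\cdot\mathbf u-\epsilon_1\sin\theta_{\mathbf a}-\epsilon_2\sin\theta_{\mathbf b}.$$

Then (2) holds, and $\nabla F=0$ is equivalent to (1). By Proposition 4 there are finitely many critical points. At each of them $\mathbf a,\mathbf b,\mathbf u$ are independent, by (1) and $Z\neq0$. Hence $st\neq0$, and the two unit normals $\mathbf n_{\mathbf e}=\mathbf e\times\mathbf u/|\mathbf e\times\mathbf u|$ are independent.

The Hessian of $\Phi_{\mathbf e}$ has eigenvalue $\sin\theta$ along the great circle through $\mathbf e$. Along $\mathbf n_{\mathbf e}$ its eigenvalue is $(1-\cos\theta)\cot\theta=\sin\theta-\tan(\theta/2)$. So for a unit tangent vector $\mathbf v$,

$$\operatorname{Hess}F(\mathbf v,\mathbf v)=-d-s(\mathbf n_{\mathbf a}\cdot\mathbf v)^2-t(\mathbf n_{\mathbf b}\cdot\mathbf v)^2. \tag{8}$$

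In terms of the distance $\rho$ from $-\mathbf e$,

$$\Phi_{\mathbf e}=\pi-\rho-\sin\rho=\pi-2\rho+O(\rho^3). \tag{9}$$

*The first path.* By (9), $F_{--}$ has no local maximum at $-\mathbf a$ or $-\mathbf b$. So its maximum is attained at a critical point $\mathbf u_1$. There $s,t<0$ and the Hessian is nonpositive, so (8) gives $d>0$. Both arcs of this path exceed $\pi$.

*The second path.* By (9), $F_{+-}$ is not maximal at $-\mathbf b$. Suppose it is maximal at a critical point. Taking $\mathbf v\perp\mathbf n_{\mathbf a}$ in (8) gives $d>0$. This path is new, since its first arc is shorter than $\pi$.

Otherwise $F_{+-}$ is maximal at $-\mathbf a$. The function $G=\mathbf x\cdot\mathbf u-\Phi_{\mathbf b}$ is smooth there, and (9) gives $|\nabla G(-\mathbf a)|\le2$. Suppose equality holds, and write $\nabla G(-\mathbf a)=2\mathbf v$. With $\mathbf u=-\mathbf a$, this says

$$\mathbf x=2\mathbf v+d\,\mathbf u+t(\mathbf u+\mathbf b),\qquad t=-\tan\frac{\theta_{\mathbf b}}2,\quad d=\mathbf x\cdot\mathbf u+\sin\theta_{\mathbf b}.$$

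So we have a signed path whose first arc is a half circle. Along the geodesic leaving $-\mathbf a$ in direction $\mathbf v$, the first-order term of $F_{+-}$ vanishes. Maximality and (9) then give

$$0\ge\operatorname{Hess}G(\mathbf v,\mathbf v)=-d-t(\mathbf n_{\mathbf b}\cdot\mathbf v)^2.$$

Thus $d\ge0$, and we again have a second path.

We may therefore assume $|\nabla G(-\mathbf a)|<2$. Then $\nabla F_{--}=\nabla G+(1+\cos\rho)\nabla\rho$ points outward on small circles around $-\mathbf a$, so it has index $+1$ there. Repeating the argument with $F_{-+}$, we either find a second path or conclude that $\nabla F_{--}$ has index $+1$ at $-\mathbf b$ as well.

In that last case, the isolated maximum $\mathbf u_1$ is a third point of index $+1$. By the Poincaré–Hopf theorem the indices on the sphere sum to $2$. So some critical point $\mathbf u_2\ne\mathbf u_1$ of $F_{--}$ has negative index. Its Hessian cannot be positive definite, so (8) is nonpositive for some $\mathbf v$. Since $s,t<0$ and the normals are independent, $d>0$. This is the second path. ∎

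### C. Every count from two to seven occurs

Suppose a spatial goal has $k$ roots of $P$ in $[0,\infty)$, all simple and positive. Then $N=k$ by Proposition 4, and the same holds for all nearby goals. We find such goals with $h=1/2$ and $c=\sqrt3/2$.

*Six and seven.* Take $\mathbf x=(-\sqrt3,\sqrt{7-z},\sqrt z)$ with $0<z<7$. The function $E_z=P/(MB)$ has the sign of $P$, and

$$E_z(d)=(d^2-9)^2-4d^2-84+\frac{64(7-z)d^2}{(d^2-9)^2+4(7-z)}+\frac{48z}{3(d-2)^2+z}. \tag{10}$$

For $z=4/5$ we have exactly $E_z(0)=0$ and $E_z'(0)=45/16$. Further values, which are rational and shown rounded, are:

| $d$ | $1$ | $2$ | $12/5$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|---|
| $E_{4/5}(d)$ | $-9.4$ | $4.9$ | $-1.8$ | $34.1$ | $-10.0$ | $108.7$ |

So $P$ vanishes at $0$ and at six distinct positive numbers. By Proposition 6 these seven roots are simple, and the other three have negative real part.

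The value $E_z(0)=-3+48z/(12+z)$ increases with $z$. For $z$ slightly below $4/5$ the root at $0$ therefore becomes positive, and $N=7$. For $z$ slightly above $4/5$ it becomes negative, and $N=6$.

*Two, three, and four.* At $Z=0$ the formulas of Section III-A give

$$A=(B-16h^2d^2)(B-16Y^2)=\prod_{i=1}^4(d^2-y_i),\qquad P=(cd+X)^2A, \tag{11}$$

where

$$y_{1,2}=(X\pm2h)^2+Y^2,\qquad y_{3,4}=X^2+(Y\pm2c)^2-4.$$

For $X>0$ the double root $-X/c$ is negative. Continuity of the roots gives these counts for small $Z\ne0$:

| $(X,Y)$ | $y_1,\ y_2,\ y_3,\ y_4$ | $N$ |
|---|---|---|
| $(1/2,\,0)$ | $9/4,\ 1/4,\ -3/4,\ -3/4$ | $2$ |
| $(1,\sqrt3)$ | $7,\ 3,\ 9,\ -3$ | $3$ |
| $(3,\sqrt3)$ | $19,\ 7,\ 17,\ 5$ | $4$ |

*Five.* Return to the family (10). At $z=0$ the $y_i$ are $11\mp2\sqrt3$ and $9\pm2\sqrt{21}$. So $P$ has three simple positive roots and a double root at $d=2$.

At $z=0$ we have $A(2)/B(2)=-75+1792/53<0$, so $P$ is negative on both sides of $2$. On the other hand, $E_z(2)\to-27+1792/53>0$ as $z\downarrow0$. For small $z>0$ the double root therefore splits into two simple real roots, and $N=5$.

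This completes the proof of Theorem 1. ∎

## VI. Discussion

In the plane, (11) expresses the segment lengths by square roots. One might hope that a better elimination would give a similar formula in 3D, or at least a smaller polynomial. Neither is possible.

**Theorem 8.** *Fix nonparallel headings $\mathbf a,\mathbf b$. The Galois group of $P$ over $K=\mathbb C(X,Y,Z)$ contains the alternating group $\mathfrak A_{10}$. Consequently the segment length $d$ is not expressible by radicals over $K$, and it lies in no extension of $K$ of degree less than ten.*

*Proof.* We use the standard fact that the Galois group equals the monodromy group of the roots over the complement of the discriminant [7].

Let $d_0=-X/c$. Let $\Omega\subset\mathbb C^2$ be the set of $(X,Y)$ with $XY\neq0$ for which $d_0^2,y_1,\dots,y_4$ are nonzero and distinct. It is the complement of an algebraic curve, so it is connected. Over a compact subset of $\Omega$ and for small $Z$, (11) divides the roots of $P$ into an *inner pair* near $d_0$ and eight *outer roots* near $\pm\sqrt{y_i}$.

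The four curves $y_i=d_0^2$ are the distinct irreducible conics

$$(hX/c\mp2c)^2-Y^2=4,\qquad (Y\pm2c)^2-(hX/c)^2=4.$$

The other curves removed from $\mathbb C^2$ are lines, or conics with quadratic part $X^2+Y^2$. So for each $i$ there is a point with $y_i=d_0^2$ that lies on no other removed curve.

At this point, with $Z=0$, the polynomial $P$ has a triple root $d_0$ and seven simple roots. By (11), $B(d_0)$ equals $16h^2d_0^2$ or $16Y^2$, so it is nonzero. Put $\eta=d-d_0$ and vary only $Z$. Then (3) becomes

$$P=\gamma_1\eta^3+\gamma_2Z^2+O\big(|\eta|^4+|\eta||Z|^2+|Z|^4\big),$$

with $\gamma_1\ne0$ and $\gamma_2=64c^2h^2B(d_0)\ne0$. Three roots thus behave like the three branches of $Z^{2/3}$. A small loop around $Z=0$ permutes them cyclically and fixes the other seven. Over nearby points of $\Omega$, with $Z$ small enough, these three roots are the inner pair and the outer root near one of $\pm\sqrt{y_i}$.

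Transport this 3-cycle to a fixed base point along a path in $\Omega$, keeping $Z$ small and perturbing the path to avoid the discriminant. The inner pair is preserved. Since $y_i$ is not a square in $\mathbb C(X,Y)$, the path can be chosen to arrive at either sign of $\sqrt{y_i}$.

So for each of the eight outer roots, the group contains a 3-cycle on that root and the inner pair. These 3-cycles generate $\mathfrak A_{10}$. That group is transitive and not solvable, which gives both consequences. ∎

## VII. Conclusions

For a common turning radius and arcs shorter than a full turn, every non-coaxial goal in 3D is reached by between two and seven CSC paths, and each of these counts occurs on an open set. Spatial goals are solved by the polynomial (3), whose degree cannot be lowered in general, and coplanar goals by elementary constructions.

The upper bound rests on the sum of squares in (7), which was derived for equal radii. We have not determined the maximum number of paths when the two radii differ.
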